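# SHARP OBSERVATION ALLOCATIONS AND CONVERGENCE RATES FOR STOCHASTIC MODEL REFERENCE ADAPTIVE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Model Reference Adaptive Search (SMRAS) is a method of Hu, Fu and Marcus for maximizing a function observed with noise. Its almost sure convergence was established with a number $M_k$ of observations per candidate that grows exponentially in the iteration count $k$. We keep their conditions on the objective and the sampling family, apart from a borderline case of one compactness assumption. We prove convergence when $M_k/k\to\infty$ for light-tailed noise, and when $\sum_k\alpha^kM_k^{1-p}<\infty$ for noise of tail index $p>1$, where $\alpha$ is the growth factor of the sample size. Neither condition can be weakened in general.

We then obtain rates for normal sampling distributions and light-tailed noise. Here the maximizer is nondegenerate, the objective has an expansion of order $s>2$ there, and the noise law has a corresponding expansion. If $M_k/k^2\to\infty$, the published method converges no faster than $1/\ln T$ in the number $T$ of observations. A variant with geometric weighting exponents, allocations matched to $s$, a sample size safeguard and, for $s>3$, an extrapolated output has error $O(T^{-(s-1)/(2s)}\sqrt{\ln\ln T})$ almost surely in every dimension. This power of $T$ is that of the minimax rate.

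**Keywords:** stochastic optimization, global optimization, model-based search, convergence rate.

## 1. Introduction

When a design can be assessed only by simulation, the cost of optimizing it is essentially the number of simulation runs. A search method divides these runs between trying new candidates and measuring each one accurately. It is therefore important to know how little replication a method can tolerate, and how its error depends on the total effort.

Stochastic approximation has a developed theory of this kind. For an objective of smoothness $s$, the minimax rate for locating the maximizer from $T$ sequential observations is $T^{-(s-1)/(2s)}$ [3], [16]. Dippon [6] attains it with randomized gradient estimates under smoothness at the optimum. Belitser, Ghosal and van Zanten [1] attain it by multistage polynomial regression for Hölder functions on a compact domain. For blind random search with noise, the rates deteriorate with the dimension [4], [21].

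Model-based methods repeatedly fit a sampling distribution to the better candidates. Hu, Fu and Marcus introduced Model Reference Adaptive Search for exact evaluations in [11] and its stochastic version, SMRAS, in [12]. The main result of [12], its Theorem 1, states that the moments of the sampling distribution converge to those of the point mass at the maximizer; part of the proof is in [2]. The allocations given there are $M_k=A^k$, with $A>\alpha$ for bounded noise and $A>\alpha^2$ for noise of bounded variance. Slower allocations and the rate of convergence are left for future work.

Later work reduced the sampling effort by changing the method. Annealing versions for exact evaluations permit polynomial or constant sample sizes [13], [14]. Noise has been treated by gradient search over the model parameters [20] and by pooling observations from nearby points [15], [19]; the last of these papers includes a finite-time probability bound. Closest to our rate analysis is the work of Dragomir, Portier and Priser [7]. For exact evaluations of a $C^4$ function in dimension $d$, they show that an importance sampling estimate of the Gibbs mean has root mean square error $O(T^{-2/(d+2)})$. They leave open the analysis of schemes that also adapt the covariance.

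In this paper we strengthen Theorem 1 of [12] in two ways.

1. *Allocations.* For the unchanged algorithm, we replace exponential allocations by $M_k/k\to\infty$ under light tails, and by $\sum_k\alpha^kM_k^{1-p}<\infty$ under tails of index $p>1$ (Theorem 1 and Corollary 1). The other assumptions are those of [12] or weaker, except for a tie described in Remark 1. Both allocation conditions are necessary on an explicit family of problems (Theorem 2).
2. *Rates.* We consider normal models, light-tailed noise, and expansions of the objective and the noise law at a nondegenerate maximizer. If $M_k/k^2\to\infty$, the published method has error of exact order $1/k$, which is at best $1/\ln T$ (Theorem 3). With the weighting exponent $2^k$ in place of $k$, suitable allocations, a safeguard and extrapolation, the error is $O(T^{-(s-1)/(2s)}\sqrt{\ln\ln T})$ almost surely and $O(T^{-(s-1)/(2s)})$ in probability (Theorem 4).

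The exponent in the second result is classical. What is new, to our knowledge, is that a method of the cross-entropy or model reference type attains it. The objective need not be continuous away from its maximizer. Our bounds hold problem by problem, and we do not claim uniformity over a class of objectives.

Several ingredients are borrowed. Bounding importance weights through a fixed mixture component is the defensive sampling idea of [10]. General temperature schedules appear in [13]. Laplace's method is used for a similar estimator in [7]. Our bias cancellation is Richardson extrapolation, a counterpart of Fabian's device in stochastic approximation [8].

Section 2 describes the method. Section 3 treats convergence and the necessity of the allocation conditions, Section 4 treats rates, and Section 5 lists open questions.

## 2. The Stochastic Model Reference Adaptive Search Method

Let $\mathbb X\subseteq\Re^d$ carry Lebesgue or counting measure $\nu$. The objective $J(x)=E[\mathcal J(x,\psi)]$ is measurable and has a unique maximizer $x^*$. Write $J^*=J(x^*)$. Given the points at which they are taken, the observations are independent, and those at $x$ are distributed as $\mathcal J(x,\psi)$. Define

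$$\phi(M,\eta)=\sup_{x\in\mathbb X}P\Big(\Big|\frac1M\sum_{i=1}^M\mathcal J_i(x)-J(x)\Big|\ge\eta\Big),$$

where the $\mathcal J_i(x)$ are independent observations at $x$.

Candidates are sampled from an exponential family $f(x,\theta)=\exp\{\theta^T\Gamma(x)-K(\theta)\}\ell(x)$. The statistic $\Gamma$ is continuous when $\nu$ is Lebesgue measure. The inputs are:

- a parameter $\theta_0$ with $f(\cdot,\theta_0)>0$ and an initial sample size $n_0$;
- numbers $\alpha>1$, $\varepsilon>0$ and $\lambda\in(0,1)$;
- a positive, strictly increasing function $S$;
- deterministic allocations $M_k\ge1$ and exponents $\beta_k\to\infty$.

Let $\mathcal F_k$ denote the history before iteration $k$. Iteration $k=0,1,\ldots$ uses an $\mathcal F_k$-measurable sample size $N_k\ge n_k$ and has four steps.

1. **Sampling.** Draw $X_k^1,\ldots,X_k^{N_k}$ independently from $\mathbf f_k=(1-\lambda)f(\cdot,\theta_k)+\lambda f(\cdot,\theta_0)$.
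2. **Evaluation.** Let $Y_k^i$ be the average of $M_k$ new observations at $X_k^i$.
3. **Threshold.** Call the iteration an *ascent* if $k=0$ or if some candidate satisfies $Y_k^i\ge\bar\gamma_{k-1}+\varepsilon$. Select one such candidate (any candidate if $k=0$), and set $X_k^*=X_k^i$, $\bar\gamma_k=Y_k^i$ and $n_{k+1}=n_k$. Otherwise call the iteration a *stall*. Then set $X_k^*=X_{k-1}^*$, let $\bar\gamma_k$ be the average of $M_k$ new observations there, and set $n_{k+1}=\lceil\alpha n_k\rceil$.
4. **Update.** Put
$$W_k^i=\frac{S(Y_k^i)^{\beta_k}\,\chi(Y_k^i,\bar\gamma_k)}{\mathbf f_k(X_k^i)},\qquad \chi(y,\gamma)=\min\{1,(y-\gamma+\varepsilon)^+/\varepsilon\}.$$
Let $\theta_{k+1}$ maximize $\sum_iW_k^i\ln f(X_k^i,\theta)$. If all weights vanish or no maximizer exists, set $\theta_{k+1}=\theta_k$.

The *published method* of [12] has $\beta_k=k$ and $N_k=n_k$, and it selects the candidate in an ascent by a sample quantile rule. Our proofs allow any selection rule. Since $\lceil\alpha n\rceil\le\alpha n+1$, we always have $n_k\le C\alpha^k$.

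The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the sample path in pathwise statements, but they are deterministic in bounds on moments and probabilities. We repeatedly use the conditional Borel–Cantelli lemma [18, Section 12.15]: with probability one (w.p.1), events $E_k\in\mathcal F_{k+1}$ occur infinitely often exactly when $\sum_kP(E_k\mid\mathcal F_k)=\infty$.

## 3. Convergence Analysis

### 3.1. Global Convergence

We make the following assumptions. The supremum over the empty set is $-\infty$.

**L.** *W.p.1, $\sum_kN_k\phi(M_k,\eta)<\infty$ for every $\eta>0$.*

**B1.** *There is a compact set $\Pi$ with $f_*:=\inf_{\Pi\cap\mathbb X}f(\cdot,\theta_0)>0$ such that, w.p.1, $\liminf_kJ(X_k^*)-\varepsilon>\sup_{\mathbb X\setminus\Pi}J$.*

**B2.** *$\nu\{J\ge y\}>0$ for every $y<J^*$.*

**B3.** *$\sup\{J(x):x\in\mathbb X,\ \|x-x^*\|>\delta\}<J^*$ for every $\delta>0$.*

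**B4.** *W.p.1, for all large $k$ at which at least $d+1$ weights are positive,*
$$E_{\theta_{k+1}}[\Gamma(X)]=\sum_iW_k^i\,\Gamma(X_k^i)\Big/\sum_iW_k^i .$$

Assumption B4 holds automatically for the nonsingular normal distributions on $\Re^d$, because any $d+1$ candidates are affinely independent w.p.1.

Denote the largest estimation error of iteration $k$ by

$$e_k=\max\Big\{\max_i|Y_k^i-J(X_k^i)|,\ |\bar\gamma_k-J(X_k^*)|\Big\}.$$

**Lemma 3.1.** *Assume B2. The following hold w.p.1 on the event that $\sum_kN_k\phi(M_k,\eta)<\infty$ for every $\eta>0$.*

*(a) $e_k\to0$.*

*(b) There are finitely many ascents. Hence $X_k^*$ is eventually equal to a point $X_\infty^*$, and $n_k\ge c\alpha^k$.*

*(c) $J(X_\infty^*)\ge J^*-\varepsilon$.*

*Proof.* Part (a) follows from $P(e_k\ge\eta\mid\mathcal F_k)\le(N_k+1)\phi(M_k,\eta)$.

Once $e_{k-1}$ and $e_k$ are at most $\varepsilon/4$, an ascent raises $J(X_k^*)$ by at least $\varepsilon/2$, while a stall leaves it unchanged. Since $J\le J^*$, part (b) follows.

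By B2 and the fixed mixture component, for each rational $y<J^*$ infinitely many iterations contain a candidate with $J\ge y$. If $J(X_\infty^*)+\varepsilon<y$, all but finitely many of these iterations would be ascents, by (a). This contradicts (b) and proves (c). □

For the published method, Lemma 3.1(b) shows that L is equivalent to the deterministic condition

$$\sum_k\alpha^k\phi(M_k,\eta)<\infty\quad\text{for every }\eta>0.\tag{1}$$

By part (c), under L and B2, assumption B1 holds if $\{J\ge J^*-3\varepsilon\}$ lies in a compact set on which $f(\cdot,\theta_0)$ is bounded away from zero.

**Theorem 1.** *Assume L and B1–B4. Then, w.p.1, the number of positive weights tends to infinity and*

$$\lim_{k\to\infty}E_{\theta_k}[\Gamma(X)]=\Gamma(x^*).\tag{2}$$

**Remark 1.** Assumptions L1–L2 of [12] imply (1). Assumptions B2 and B3 are A2 and A3 of [12], and B4 follows from A5–A6 by Lemma 3.1 of [12]. The Lipschitz condition A4 and the allocation condition L3 are not needed. The latter is the source of the exponential cost: for normal noise it forces $M_k/\alpha^k\to\infty$.

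Assumptions A1 and A7 of [12] give B1 with a weak inequality. We require a strict one, since a candidate that is retained because of noise can lie slightly below the level $J(X_k^*)-\varepsilon$. The two versions agree unless the level set $\{J=\varepsilon+\sup_{\mathbb X\setminus\Pi}J\}$ has positive measure. Apart from this tie, Theorem 1 contains Theorem 1 of [12].

*Proof of Theorem 1.* Fix $\delta>0$. By B1 and B3 there are deterministic numbers with

$$\sup_{\|x-x^*\|>\delta}J(x)<y_1<y_2<y_3<J^*,\qquad y_3>\max\Big\{J^*-\frac\varepsilon4,\ \sup_{\mathbb X\setminus\Pi}J\Big\}.$$

The set $B=\{J\ge y_3\}$ lies in $\Pi$, and $0<\nu(B)\le1/f_*$. Consider

$$D_k=\frac1{N_k}\sum_i\frac{I\{X_k^i\in B\}}{\mathbf f_k(X_k^i)} .$$

Given $\mathcal F_k$, it has mean $\nu(B)$ and variance at most $\nu(B)/(\lambda f_*N_k)$. By Lemma 3.1(b), $\sum_k1/N_k<\infty$ w.p.1. Chebyshev's inequality and Borel–Cantelli therefore give $D_k\ge\nu(B)/2$ for all large $k$. In particular, at least $\lambda f_*\nu(B)N_k/2$ candidates lie in $B$.

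We have $\bar\gamma_k\le J^*+e_k$ and $e_k\to0$. So, for large $k$, every candidate in $B$ has $Y_k^i\ge y_2$ and $\chi(Y_k^i,\bar\gamma_k)\ge1/2$. This proves the first assertion and gives

$$\sum_iW_k^i\ge\tfrac14N_k\,\nu(B)\,S(y_2)^{\beta_k}.$$

A candidate with positive weight satisfies $J(X_k^i)>J(X_k^*)-\varepsilon-2e_k$. By B1 it lies in $\Pi$ for large $k$. If it is also farther than $\delta$ from $x^*$, then $Y_k^i\le y_1$ and its weight is at most $S(y_1)^{\beta_k}/(\lambda f_*)$. The share of the total weight carried by such candidates is thus at most

$$\frac4{\lambda f_*\nu(B)}\Big(\frac{S(y_1)}{S(y_2)}\Big)^{\beta_k}\longrightarrow0 .$$

The restriction of $\Gamma$ to $\Pi\cap\mathbb X$ is bounded and continuous; in the discrete case this set is finite because $f_*>0$. Letting $\delta\downarrow0$ along a sequence and applying B4 proves (2). □

We call the noise *light-tailed* if there are $v,t_0>0$ such that

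$$\ln E\,e^{t(\mathcal J(x,\psi)-J(x))}\le vt^2\qquad\text{for all }x\in\mathbb X,\ |t|\le t_0 .\tag{3}$$

**Corollary 1.** *Under B1–B4, the published method satisfies (2) w.p.1 in each of the following cases.*

*(i) The noise is light-tailed and $M_k/k\to\infty$.*

*(ii) For some $p>1$, $\sup_xP(|\mathcal J(x,\psi)-J(x)|\ge y)\le Cy^{-p}$ for all $y>0$, and $\sum_k\alpha^kM_k^{1-p}<\infty$.*

*Proof.* In case (i), Chernoff's bound gives $\phi(M,\eta)\le2e^{-c_\eta M}$, and (1) follows.

In case (ii) it suffices to show that

$$\phi(M,\eta)\le C_\eta M^{1-p}.\tag{4}$$

Replace each of the $M$ errors by zero if its absolute value exceeds $M$. This changes some error with probability at most $CM^{1-p}$, and it shifts the mean by at most $CM^{1-p}$. Put $\kappa=\min\{1,(p-1)/2\}$. A truncated error has second moment at most $CM^{1-\kappa}$ and, for $q>\max\{p,2\}$, absolute $q$th moment at most $CM^{q-p}$.

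Rosenthal's inequality [17] states that $E|\sum\xi_i|^q\le C_q\{\sum E|\xi_i|^q+(\sum E\xi_i^2)^{q/2}\}$ for independent centered $\xi_i$. It bounds the $q$th absolute central moment of the truncated average by $C(M^{1-p}+M^{-\kappa q/2})$. Taking $q$ large and applying Markov's inequality gives (4). □

### 3.2. Necessity of the Allocation Conditions

Let $\psi$ be a symmetric, integrable, nonconstant random variable. For $\sigma>0$, let $\mathcal P_\sigma$ be the problem

$$\mathbb X=[0,1],\qquad\mathcal J(x,\psi)=-x+\sigma\psi\,I\{x\ge1/2\},$$

for which $x^*=0$. Use the family $f(x,\theta)\propto e^{\theta x}$, $\theta\in\Re$, with $\theta_0=0$. Take $S(y)=e^{ry}$ with $r>0$, as in the experiments of [12]. The map $\theta\mapsto E_\theta[X]$ is an increasing bijection onto $(0,1)$, so the update matches the weighted mean whenever some weight is positive. Assumptions B1–B4 hold with $\Pi=[0,1]$.

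**Theorem 2.** *Run the published method on $\mathcal P_\sigma$ with any values of $n_0,\alpha,\varepsilon,\lambda,r$.*

*(i) Suppose that $Ee^{t\psi}<\infty$ for some $t>0$. If $M_k/k\to\infty$, then (2) holds w.p.1 for every $\sigma$. Otherwise (2) has probability zero for all sufficiently large $\sigma$.*

*(ii) Suppose that $cy^{-p}\le P(|\psi|\ge y)\le Cy^{-p}$ for $y\ge1$, where $p>1$. For every $\sigma$, (2) has probability one if $\sum_k\alpha^kM_k^{1-p}<\infty$, and probability zero otherwise.*

*Proof.* Sufficiency is Corollary 1. For necessity, let $\mathcal C$ be the event (2), and let $\bar\psi_M$ denote an average of $M$ copies of $\psi$. Put

$$y_0=1+r^{-1}\ln\alpha,\qquad t=(y_0+1)/\sigma,\qquad\pi_k=P(\bar\psi_{M_k}\ge t).$$

We first show that

$$\sum_kN_k\pi_k<\infty\quad\text{w.p.1 on }\mathcal C.\tag{5}$$

We may draw the noise average $\bar\psi_k^0$ for the re-estimate in Step 3 at every iteration, whether or not it is used. Let $O_k$ be the event that $\bar\psi_k^0\le0$ and that some candidate in $[1/2,1]$ has a noise average of at least $t$. By symmetry and independence,

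$$P(O_k\mid\mathcal F_k)\ge\tfrac12\big\{1-(1-\lambda\pi_k/2)^{N_k}\big\}\ge c\min\{1,N_k\pi_k\}.$$

On $O_k$, the candidate with the largest estimate has $Y_k^i\ge y_0$ and lies in $[1/2,1]$. Its factor $\chi$ equals one. Indeed, in an ascent the threshold is at most the largest estimate, and in a stall it is at most zero.

If also $\theta_k\le0$, then $\mathbf f_k$ is nonincreasing, so $\mathbf f_k\le2$ on $[1/2,1]$. This candidate then has weight at least $e^{rk}\alpha^k/2$. The candidates in $[0,1/2)$ have total weight at most $N_k/\lambda\le C\alpha^k$. For large $k$ it follows that $E_{\theta_{k+1}}[X]\ge1/4$.

On $\mathcal C$ we have $\theta_k\le0$ eventually, so $O_k$ occurs only finitely often. The conditional Borel–Cantelli lemma gives (5).

*(i)* By symmetry, $P(e_k\ge y_0+1\mid\mathcal F_k)\le2(N_k+1)\pi_k$. By (5), w.p.1 on $\mathcal C$ the thresholds eventually lie in $[-y_0-2,\ y_0+1]$. Each ascent raises the threshold by at least $\varepsilon$, so runs of consecutive ascents eventually have length at most $(2y_0+3)/\varepsilon$. Hence $N_k\ge c\alpha^{k/\Lambda}$, where $\Lambda=1+(2y_0+3)/\varepsilon$ does not depend on $\sigma$. If $P(\mathcal C)>0$, then (5) implies

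$$\alpha^{k/\Lambda}\pi_k\to0.\tag{6}$$

Suppose that $M_k\le Ak$ for infinitely many $k$. By Cramér's theorem [5, Section 2.2], for small $t>0$ the quantity $-M^{-1}\ln P(\bar\psi_M\ge t)$ has a finite limit, and this limit tends to zero with $t$. So for all large $\sigma$ there is $c>0$ such that $P(\bar\psi_M\ge t)\ge c\alpha^{-M/(A\Lambda)}$ for all $M$. This contradicts (6).

*(ii)* For independent symmetric variables, $P(|\sum\psi_i|\ge y)\ge\frac12P(\max_i|\psi_i|\ge y)$ [9, Section V.5]. Thus $\pi_k\ge cM_k^{1-p}$. By (4) and (5), the series $\sum_kN_k\phi(M_k,\eta)$ converges for every $\eta>0$, w.p.1 on $\mathcal C$. Lemma 3.1(b) then gives $N_k\ge c\alpha^k$ there. If $P(\mathcal C)>0$, a second use of (5) yields $\sum_k\alpha^kM_k^{1-p}<\infty$. □

## 4. Rates of Convergence

Throughout this section $\mathbb X=\Re^d$, the model $f(\cdot,\theta_k)$ is the nonsingular normal density $N(\mu_k,\Sigma_k)$, and $\Gamma(x)=(x,xx^T)$. We take $S(y)=e^y$; the choice $e^{ry}$ reduces to this one by rescaling $\mathcal J$ and $\varepsilon$. Let $T_k$ be the number of observations used in iterations $0,\ldots,k$. Fix a real number $s>2$.

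**R1.** *Assumption B3 holds, the set $\{J\ge J^*-3\varepsilon\}$ is bounded, and*
$$J(x^*+u)=J^*-\tfrac12u^THu+P(u)+O(\|u\|^s)\qquad(u\to0).$$
*Here $H$ is positive definite and $P$ is a polynomial, possibly zero, whose terms have degree at least three.*

**R2.** *The noise satisfies (3). The function $V(x,t)=t^{-2}\ln E\,e^{t(\mathcal J(x,\psi)-J(x))}$ satisfies, for some polynomial $Q$,*
$$V(x^*+u,t)=Q(u,t)+O\big((\|u\|+\sqrt t)^{s-2}\big)\qquad(u\to0,\ t\downarrow0).$$

Assumption R2 holds for every $s$ when the noise is light-tailed and its law does not depend on $x$. More generally, it holds for noise $\sigma(x)\psi$ if $\psi$ is centered and light-tailed, and $\sigma$ is bounded with a polynomial expansion at $x^*$ up to $O(\|u\|^{s-2})$. We write

$$m=\lceil(s-3)/2\rceil,\qquad\sigma_*^2=2Q(0,0),\qquad|z|_H^2=z^THz,$$

and let $G$ have distribution $N(0,H^{-1})$.

### 4.1. Two Instances of the Method

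The first instance is the published method with $M_k/k^2\to\infty$. This includes the exponential allocations of [12].

The second is the *accelerated method*, with $\beta_k=2^k$ and $M_k=4^k$. Before iteration $k\ge1$ it checks whether

$$\|\mu_k-\mu_{k-1}\|\le\beta_k^{-1/2}\qquad\text{and}\qquad k^{-1/2}I\preceq\beta_k\Sigma_k\preceq k^{1/2}I.\tag{7}$$

It uses $N_k=n_k$ if (7) holds or $k=0$, and $N_k=\max\{n_k,2^{dk}\}$ otherwise. This safeguard lets the method recover from a prematurely collapsed model. We will see that it is used only finitely often.

In both instances, under R1 and R2, assumption L follows from Chernoff's bound. Assumption B2 follows from the continuity of $J$ at $x^*$, and B1 holds with $\Pi$ a closed ball. So Theorem 1 applies. In particular $\mu_k\to x^*$ w.p.1, and eventually $\mu_{k+1}$ and $\Sigma_{k+1}$ are the weighted sample mean and covariance.

### 4.2. The Rescaled Update

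In this subsection we assume R1 and R2, consider either instance, and take $k$ large. Put $h=\beta_k^{-1/2}$ and $\tau_k=\beta_k^2/M_k\in(0,1]$. Define

$$Z_k^i=\frac{X_k^i-x^*}h,\qquad q_k(z)=h^d\,\mathbf f_k(x^*+hz),\qquad U_k^i=e^{\beta_k(Y_k^i-J^*)} .$$

Given $\mathcal F_k$, the $Z_k^i$ have density $q_k$. For $j\in\{1,2,4\}$, the conditional moment $E[(U_k^i)^j\mid\mathcal F_k,Z_k^i=z]$ equals

$$w_{k,j}(z)=\exp\Big\{jh^{-2}\big(J(x^*+hz)-J^*\big)+j^2\tau_kV(x^*+hz,\,j\tau_kh^2)\Big\}.\tag{8}$$

Fix $\delta>0$ such that $J(x^*+u)-J^*\le-\frac25|u|_H^2$ for $\|u\|\le\delta$. By (3),

$$w_{k,j}(z)\le C\exp\big(-\tfrac{2j}5|z|_H^2\big)\qquad\text{for }\|z\|\le\delta/h.\tag{9}$$

For a monomial $g$ of degree at most two, set

$$\tilde A_k(g)=\frac1{N_k}\sum_i\frac{g(Z_k^i)\,U_k^i\,\chi(Y_k^i,\bar\gamma_k)}{q_k(Z_k^i)},\qquad A_k(g)=\frac1{N_k}\sum_i\frac{g(Z_k^i)\,U_k^i\,I\{\|Z_k^i\|\le\delta/h\}}{q_k(Z_k^i)} .$$

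We apply this notation componentwise to $z$ and $zz^T$. The conditional mean

$$a_k(g)=E[A_k(g)\mid\mathcal F_k]=\int_{\|z\|\le\delta/h}g(z)\,w_{k,1}(z)\,dz$$

is deterministic. For large $k$ the update reads

$$\frac{\mu_{k+1}-x^*}h=\frac{\tilde A_k(z)}{\tilde A_k(1)},\qquad\beta_k\Sigma_{k+1}=\frac{\tilde A_k(zz^T)}{\tilde A_k(1)}-\frac{\tilde A_k(z)\tilde A_k(z)^T}{\tilde A_k(1)^2}.\tag{10}$$

The first lemma removes the threshold, and the second identifies the bias.

**Lemma 4.1.** *W.p.1, $\tilde A_k(g)-A_k(g)=O(e^{-c\beta_k})$ for some random $c>0$.*

*Proof.* The candidates have densities, so w.p.1 $X_\infty^*\ne x^*$ and $J(X_\infty^*)<J^*$. Since $J$ is continuous at $x^*$ and $e_k\to0$, there is a random $\delta'\in(0,\delta]$ such that eventually $\chi=1$ for all candidates within $\delta'$ of $x^*$. These candidates contribute equally to the two sums.

For large $k$, any other candidate that contributes to either sum lies in the bounded set $\Pi\cup\{\|x-x^*\|\le\delta\}$. There $|g|/q_k\le C\beta_k^{1+d/2}$. By B3 and $e_k\to0$, such a candidate has $U_k^i\le e^{-2c\beta_k}$. The claim follows. □

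**Lemma 4.2.** *Let $\omega_k=e^{\tau_k\sigma_*^2/2}(2\pi)^{d/2}(\det H)^{-1/2}$. Then $a_k(g)/\omega_k\to E[g(G)]$. Moreover, there are vector-valued polynomials $c_1,\ldots,c_m$, not depending on $k$, such that*

$$b_k:=x^*+h\,\frac{a_k(z)}{a_k(1)}=x^*+\sum_{l=1}^mc_l(\tau_k)\,\beta_k^{-l}+O\big(\beta_k^{-(s-1)/2}\big).\tag{11}$$

*If $s>3$, then $c_1(0)=E[G\,P_3(G)]$, where $P_3$ is the cubic part of $P$.*

*Proof.* Write $\tau=\tau_k$. All estimates below are uniform in $\tau\in(0,1]$. By (9), the region $\|z\|>\ln\beta_k$ contributes less than any power of $h$ to $a_k(g)$. On the remaining region, (8), R1 and R2 give

$$w_{k,1}(z)=\exp\Big\{\tfrac12\tau\sigma_*^2-\tfrac12|z|_H^2+R(z,h)+O\big(h^{s-2}(1+\|z\|)^s\big)\Big\},$$

where

$$R(z,h)=h^{-2}P(hz)+\tau\{Q(hz,\tau h^2)-Q(0,0)\}.$$

The polynomial $R$ is divisible by $h$, tends to zero uniformly on this region, and satisfies $R(-z,-h)=R(z,h)$. Expanding the exponential yields

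$$w_{k,1}(z)=e^{\tau\sigma_*^2/2-|z|_H^2/2}\Big\{1+\sum_{1\le j<s-2}h^jp_j(z)+O\big(h^{s-2}(1+\|z\|)^C\big)\Big\}.$$

Here each $p_j$ is a polynomial in $z$ and $\tau$, with $p_j(-z)=(-1)^jp_j(z)$. Integration gives

$$\frac{a_k(g)}{\omega_k}=E[g(G)]+\sum_{1\le j<s-2}h^jE[g(G)p_j(G)]+O(h^{s-2}).$$

This proves the first assertion. Only even $j$ contribute for $g=1$, and only odd $j$ contribute for $g=z$. Up to $O(h^{s-2})$, the ratio $a_k(z)/a_k(1)$ is therefore an odd polynomial in $h$. Multiplying by $h$ gives (11). Finally, $c_1(\tau)=E[Gp_1(G)]$, and $p_1=P_3$ when $\tau=0$. □

It remains to control the sampling error. Call iteration $k$ *covering* if

$$N_kq_k(z)\ge k^4\qquad\text{for all }\|z\|\le\ln k .$$

This is an $\mathcal F_k$-measurable event.

**Lemma 4.3.** *The following hold w.p.1.*

*(a) Along the covering iterations, $\tilde A_k(g)-a_k(g)=O(1/k)$. Hence, along these iterations,*
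$$\sqrt{\beta_k}\,(\mu_{k+1}-x^*)\to0,\qquad\beta_k\Sigma_{k+1}\to H^{-1}.$$

*(b) Every sufficiently large $k$ with $N_k\ge k^5\beta_k^{d/2}$ is covering.*

*(c) Every sufficiently large $k$ with $\sqrt{\beta_k}\,\|\mu_k-x^*\|\le3$ and $k^{-1/2}I\preceq\beta_k\Sigma_k\preceq k^{1/2}I$ is covering.*

*Proof.* (a) Split $A_k(g)$ according to whether $\|Z_k^i\|\le\ln k$. At a covering iteration, the inner part has conditional variance at most

$$\int_{\|z\|\le\ln k}\frac{g^2w_{k,2}}{N_kq_k}\,dz\le Ck^{-4}.$$

By (9), the outer part has conditional absolute mean at most $Ck^{-3}$. The inequalities of Chebyshev and Markov then give $P(|A_k(g)-a_k(g)|>2/k\mid\mathcal F_k)\le Ck^{-2}$. Now apply Borel–Cantelli, Lemmas 4.1 and 4.2, and (10).

(b) Since $h\ln k\to0$, the fixed mixture component gives $q_k(z)\ge c\beta_k^{-d/2}$ for $\|z\|\le\ln k$.

(c) For $\|z\|\le\ln k$, the adaptive component gives

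$$q_k(z)\ge c\,k^{-d/4}\exp\{-\tfrac12\sqrt k\,(3+\ln k)^2\}=e^{-o(k)},$$

while $N_k\ge c\alpha^k$ by Lemma 3.1. □

### 4.3. The Rate Theorems

**Theorem 3.** *Assume R1 and R2, and run the published method with $M_k/k^2\to\infty$. Then, w.p.1,*

$$k\Sigma_k\to H^{-1}\qquad\text{and}\qquad\liminf_k\ (\ln T_k)\,\big\|E_{\theta_{k+1}}[\Gamma(X)]-\Gamma(x^*)\big\|>0 .$$

*If $s>3$, then also $k(\mu_k-x^*)\to E[G\,P_3(G)]$ w.p.1.*

*Proof.* Since $N_k\ge c\alpha^k$ and $\beta_k=k$, all large iterations are covering by Lemma 4.3(b). Part (a) of that lemma gives $k\Sigma_k\to H^{-1}$. Together with (10), it also gives $\mu_{k+1}-b_k=O(k^{-3/2})$. The limit for the mean follows from (11), because $\tau_k\to0$.

The covariance is a locally Lipschitz function of $E_\theta[\Gamma(X)]$ that vanishes at $\Gamma(x^*)$. Hence $\|E_{\theta_{k+1}}[\Gamma(X)]-\Gamma(x^*)\|\ge c/k$ eventually. Since $T_k\ge c\alpha^k$, we have $k=O(\ln T_k)$. □

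The same estimates show that this moment error is $O(1/k)$ when $s\ge3$; this is the case of exact order $1/k$ mentioned in the introduction. For $2<s<3$ we prove only the lower bound of order $1/k$ and the upper bound $O(k^{-(s-1)/2})$.

For the accelerated method, define coefficients $v_j$ and an output $\hat x_k$ by

$$\sum_{j=0}^mv_jy^j=\prod_{l=1}^m\frac{2^l-y}{2^l-1},\qquad\hat x_k=\sum_{j=0}^mv_j\,\mu_{k+1-j}.$$

Thus $\hat x_k=\mu_{k+1}$ for $2<s\le3$, and $\hat x_k=2\mu_{k+1}-\mu_k$ for $3<s\le5$. The output is not fed back into the search.

**Theorem 4.** *Assume R1 and R2, and run the accelerated method with any $\alpha>1$.*

*(a) W.p.1, the check (7) fails only finitely often, $2^k\Sigma_{k+1}\to H^{-1}$, and*
$$\mu_{k+1}=x^*+\sum_{l=1}^mc_l(1)\,2^{-lk}+O\big(2^{-(s-1)k/2}+(2\alpha)^{-k/2}\sqrt{\ln k}\,\big).$$

*(b) With $b_k$ as in (11), $\sqrt{2^kN_k}\,(\mu_{k+1}-b_k)$ converges in distribution to $N(0,\Omega)$, where*
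$$\Omega=\frac{2\,e^{\sigma_*^2}}{3(1-\lambda)}\Big(\frac43\Big)^{d/2}H^{-1}.$$

*(c) If $\alpha=2^{s-2}$, then $T_k^{(s-1)/(2s)}\|\hat x_k-x^*\|$ is bounded in probability, and w.p.1*
$$\|\hat x_k-x^*\|=O\big(T_k^{-\frac{s-1}{2s}}\sqrt{\ln\ln T_k}\big),\qquad J^*-J(\hat x_k)=O\big(T_k^{-\frac{s-1}s}\ln\ln T_k\big).\tag{12}$$
*For $2<s\le3$, the first bound in (12) also holds for $\|E_{\theta_{k+1}}[\Gamma(X)]-\Gamma(x^*)\|$.*

*Proof.* We first show that all large iterations are covering, and then sharpen the bound on the sampling error.

*Step 1: infinitely many iterations are covering.* If (7) fails infinitely often, this follows from Lemma 4.3(b). Otherwise (7) holds for all large $k$. Theorem 1 gives $\mu_j\to x^*$, so

$$\|\mu_k-x^*\|\le\sum_{j>k}\|\mu_j-\mu_{j-1}\|\le\sum_{j>k}2^{-j/2}\le3\beta_k^{-1/2}.$$

Lemma 4.3(c) now shows that all large $k$ are covering.

*Step 2: covering persists.* By Lemma 4.3(a), every sufficiently large covering $k$ satisfies

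$$\sqrt{\beta_{k+1}}\,\|\mu_{k+1}-x^*\|\le3,\qquad H^{-1}\preceq\beta_{k+1}\Sigma_{k+1}\preceq4H^{-1}.$$

By Lemma 4.3(c), iteration $k+1$ is then covering as well. With Step 1, all large $k$ are covering. Consequently, w.p.1,

$$\sqrt{\beta_k}\,(\mu_k-x^*)\to0,\qquad\beta_k\Sigma_k\to2H^{-1}.\tag{13}$$

It follows that (7) holds eventually, and that $c\alpha^k\le N_k\le C\alpha^k$ for large $k$.

*Step 3: the sampling error.* By (13), the inverse of $\beta_k\Sigma_k$ is eventually at most $\frac35H$. We also have $|z-z'|_H^2\le\frac43|z|_H^2+4|z'|_H^2$. Hence there is a deterministic $c_0>0$ such that the $\mathcal F_k$-measurable event

$$E_k=\Big\{N_k\ge k,\ \ q_k(z)\ge c_0\exp\big(-\tfrac25|z|_H^2\big)\text{ for all }z\Big\}$$

occurs for all large $k$, w.p.1. Let $\zeta_i$ be the conditionally i.i.d. terms whose average is $A_k(g)$. On $E_k$, (9) gives

$$E[\zeta_i^4\mid\mathcal F_k]=\int_{\|z\|\le\delta/h}\frac{g^4w_{k,4}}{q_k^3}\,dz\le C\int g^4e^{-\frac25|z|_H^2}\,dz\le C.\tag{14}$$

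Replace $\zeta_i$ by zero when $|\zeta_i|>N_k^{1/3}$. By (14), this changes some term with conditional probability at most $CN_k^{-1/3}$, and it shifts the mean by at most $C/N_k$. For fixed $D$ and large $k$, Bernstein's inequality shows that the truncated average deviates from its mean by more than $D\sqrt{\ln k/N_k}$ with conditional probability at most

$$2\exp\Big\{-\frac{D^2\ln k}{2C+\frac43DN_k^{-1/6}\sqrt{\ln k}}\Big\}\le2\exp\Big\{-\frac{D^2\ln k}{2C+2}\Big\}.$$

Choose $D^2=4C+4$. All these probabilities are then summable w.p.1. Borel–Cantelli and Lemma 4.1 give

$$\tilde A_k(g)-a_k(g)=O\big(\sqrt{\ln k/N_k}\big)\quad\text{w.p.1}.$$

Together with (10), (11) and $\tau_k=1$, this proves (a).

*Step 4: the limit law.* By (10),

$$\sqrt{\beta_kN_k}\,(\mu_{k+1}-b_k)=\frac{\sqrt{N_k}}{\tilde A_k(1)}\Big\{\big(\tilde A_k(z)-a_k(z)\big)-\frac{a_k(z)}{a_k(1)}\big(\tilde A_k(1)-a_k(1)\big)\Big\}.$$

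Lemma 4.1 lets us replace $\tilde A_k$ by $A_k$ inside the braces. The second term is negligible, because $a_k(z)\to0$ and $\sqrt{N_k}(A_k(1)-a_k(1))$ is bounded in probability by (14).

Let $\varphi_1$ and $\varphi_2$ be the densities of $N(0,H^{-1})$ and $N(0,2H^{-1})$. By (13) and (8), pointwise,

$$q_k\to(1-\lambda)\varphi_2,\qquad w_{k,2}(z)\to e^{2\sigma_*^2-|z|_H^2}.$$

On $E_k$, (9) provides an integrable bound for $\|z\|^2w_{k,2}/q_k$. Dominated convergence shows that the conditional covariance of $\sqrt{N_k}\,A_k(z)/a_k(1)$ tends w.p.1 to

$$\frac{e^{\sigma_*^2}}{1-\lambda}\int zz^T\,\frac{\varphi_1(z)^2}{\varphi_2(z)}\,dz=\Omega .$$

The bound (14) verifies Lyapunov's condition for the conditional laws. Since $\tilde A_k(1)/a_k(1)\to1$, part (b) follows.

*Step 5: the budget.* By construction, $\sum_jv_j=1$ and $\sum_jv_j2^{lj}=0$ for $1\le l\le m$. So $\hat x_k$ cancels every term $c_l(1)2^{-lk}$. When $\alpha=2^{s-2}$, part (a) gives

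$$\|\hat x_k-x^*\|=O\big(2^{-(s-1)k/2}\sqrt{\ln k}\big)\quad\text{w.p.1}.$$

Part (b) and (11) give the same bound in probability without the factor $\sqrt{\ln k}$.

By Step 2, w.p.1 the budget $T_k$ lies between two positive constant multiples of $(4\alpha)^k=2^{sk}$. This proves the bounds on $\|\hat x_k-x^*\|$, and the bound on $J^*-J(\hat x_k)$ follows from R1. For $s\le3$ we have $\hat x_k=\mu_{k+1}$ and $\|\Sigma_{k+1}\|=O(2^{-k})=O(2^{-(s-1)k/2})$, which gives the last assertion. □

**Remark 2.** If $\alpha>2^{d/2}$, all large iterations are covering by Lemma 4.3(b), even with $N_k=n_k$. In that case Theorem 4 holds without the safeguard, and the search differs from the published one only in the exponent $2^k$.

**Remark 3.** Since $T_{k+1}=O(T_k)$ w.p.1, the bounds (12) hold at every budget if one reports the output of the last completed iteration. For $s=4$ the rate is $T^{-3/8}$ up to the iterated logarithm. When $d\ge4$, this is faster than the rate $T^{-2/(d+2)}$ of [7], although our evaluations are noisy. The bound in [7], however, is in mean square. Our constants, and the time needed to reach the asymptotic regime, do depend on $d$, as the factor $(4/3)^{d/2}$ in $\Omega$ shows.

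## 5. Conclusions and Future Research

Under B1–B4, the replication that SMRAS needs for convergence is determined by the tails of the noise. Superlinear growth is the exact general requirement for light tails, and $\sum_k\alpha^kM_k^{1-p}<\infty$ is the exact general requirement for tails of index $p>1$. Under R1 and R2, the published exponent $k$ with $M_k/k^2\to\infty$ limits the method to a logarithmic rate in the budget. The accelerated method reaches the classical power $T^{-(s-1)/(2s)}$.

Three questions remain. First, Theorem 4(c) uses the value of $s$, and an adaptive choice of $\alpha$ and $m$ would be useful. Second, our rates are asymptotic for a fixed problem, and finite-time bounds that are uniform over a class of objectives are not proved here. Third, we do not know whether robust averages in Step 2 would extend Theorem 4 to heavy-tailed noise.

## REFERENCES

[1] E. Belitser, S. Ghosal, and H. van Zanten, *Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function*, Annals of Statistics, 40 (2012), pp. 2850–2876.

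[2] H. S. Chang, M. C. Fu, J. Hu, and S. I. Marcus, *Simulation-based Algorithms for Markov Decision Processes*, Springer, London, 2007.

[3] H. Chen, *Lower rate of convergence for locating a maximum of a function*, Annals of Statistics, 16 (1988), pp. 1330–1334.

[4] Y. L. Chia and P. W. Glynn, *Limit theorems for simulation-based optimization via random search*, ACM Transactions on Modeling and Computer Simulation, 23 (2013), Article 16.

[5] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, New York, 1998.

[6] J. Dippon, *Accelerated randomized stochastic optimization*, Annals of Statistics, 31 (2003), pp. 1260–1281.

[7] R.-A. Dragomir, F. Portier, and V. Priser, *Importance sampling optimization with Laplace principle*, arXiv:2604.02882, 2026.

[8] V. Fabian, *Stochastic approximation of minima with improved asymptotic speed*, Annals of Mathematical Statistics, 38 (1967), pp. 191–200.

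[9] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York, 1971.

[10] T. Hesterberg, *Weighted average importance sampling and defensive mixture distributions*, Technometrics, 37 (1995), pp. 185–194.

[11] J. Hu, M. C. Fu, and S. I. Marcus, *A model reference adaptive search method for global optimization*, Operations Research, 55 (2007), pp. 549–568.

[12] J. Hu, M. C. Fu, and S. I. Marcus, *A model reference adaptive search method for stochastic global optimization*, Communications in Information and Systems, 8 (2008), pp. 245–276.

[13] J. Hu and P. Hu, *Annealing adaptive search, cross-entropy, and stochastic approximation in global optimization*, Naval Research Logistics, 58 (2011), pp. 457–477.

[14] J. Hu, E. Zhou, and Q. Fan, *Model-based annealing random search with stochastic averaging*, ACM Transactions on Modeling and Computer Simulation, 24 (2014), no. 4.

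[15] S. Kiatsupaibul, R. L. Smith, and Z. B. Zabinsky, *Single observation adaptive search for continuous simulation optimization*, Operations Research, 66 (2018), pp. 1713–1727.

[16] B. T. Polyak and A. B. Tsybakov, *Optimal order of accuracy of search algorithms in stochastic optimization*, Problems of Information Transmission, 26 (1990), pp. 126–133.

[17] H. P. Rosenthal, *On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables*, Israel Journal of Mathematics, 8 (1970), pp. 273–303.

[18] D. Williams, *Probability with Martingales*, Cambridge University Press, Cambridge, 1991.

[19] Q. Zhang and J. Hu, *Actor-critic–like stochastic adaptive search for continuous simulation optimization*, Operations Research, 70 (2022), pp. 3519–3537.

[20] E. Zhou and S. Bhatnagar, *Gradient-based adaptive stochastic search for simulation optimization over continuous space*, INFORMS Journal on Computing, 30 (2018), pp. 154–167.

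[21] Z. Zhou and J. C. Spall, *Blind random search with noisy measurements: almost sure convergence and convergence rates*, arXiv:2610.33302, 2026.
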